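\documentclass{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Almost everywhere convergence to zeros of monotone maps]{An almost everywhere convergent method for zeros of everywhere defined maximal monotone maps in Lebesgue spaces, with applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Monotone operators, $L_p$ spaces, almost everywhere convergence, variation inequality, Hammerstein equations, variational inequalities}
\subjclass[2020]{47H05, 47J25, 46E30}

\begin{abstract}
Let $E=L_p(\mu)$, $1<p<\infty$, and let $A:E\to 2^{E^*}$ be an everywhere defined maximal monotone operator that has a zero. We construct an explicit iteration that converges to a zero of $A$ both in norm and almost everywhere. Step $n$ consists of one evaluation of $A$, one normalization and $O(\log n)$ pointwise operations. No resolvent or Tikhonov term is used. For every $r>2$, the pointwise $r$-variation of the iterates belongs to $L_p$, with a bound that depends on $A$ only through the distance from the starting point to the set of zeros. On $L_p[0,1]$ we also prove two limitations, valid for all deterministic methods that use only values of $A$. No such method always converges almost everywhere to the zero of least norm, and no convergent one can guarantee finite $2$-variation. Applications are given to Hammerstein equations, convex optimization, variational inequalities and $J$-fixed points.
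\end{abstract}

\maketitle

\section{Introduction}

Let $(\Omega,\mu)$ be a measure space, $1<p<\infty$ and $q=p/(p-1)$. Let $E$ be the real space $L_p(\mu)$, paired with $E^*=L_q(\mu)$ by $\langle x,g\rangle=\int xg\,d\mu$. An operator $A:E\to2^{E^*}$ is \emph{monotone} if
\[
\langle x-y,u-v\rangle\ge0\qquad\text{whenever }u\in Ax,\ v\in Ay,
\]
and \emph{maximal monotone} if, in addition, it has no proper monotone extension. The normalized duality map of $E$ is $Jx=\|x\|_p^{2-p}|x|^{p-2}x$, with $J0=0$. Convex minimization, monotone variational inequalities and monotone Hammerstein equations all lead to the following problem:
\begin{equation}\label{zero}
\text{find }x\in E\text{ such that }0\in Ax.
\end{equation}

Strongly convergent forms of the proximal point algorithm for \eqref{zero} were found by Solodov and Svaiter \cite{SS} in Hilbert spaces and by Reich and Sabach \cite{RS} in reflexive spaces. They solve an auxiliary inclusion at every step. The basic result on explicit methods is the following.

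\begin{theorem}[Bruck \cite{Bruck}]
Let $A$ be a maximal monotone operator on a Hilbert space with $A^{-1}(0)\ne\emptyset$. Let $\{\alpha_n\}$, $\{\theta_n\}$ be acceptably paired in the sense of \cite{Bruck}, and suppose that
\[
x_{n+1}=x_n-\alpha_n(g_n+\theta_nx_n),\qquad g_n\in Ax_n.
\]
If $\{x_n\}$ and $\{g_n\}$ are bounded, then $\{x_n\}$ converges in norm to the zero of $A$ of least norm.
\end{theorem}

For Banach space versions see \cite{AR,CI}, and for recent residual estimates in the Lipschitz case see \cite{CZ,Chen}. Our starting point is the paper of Bello, Uba, Omojola, Onyido and Udeani \cite{Bello}. For bounded maximal monotone maps on $L_p$, $1<p\le2$, they proposed the recursion
\begin{equation}\label{bello}
x_{n+1}=J^{-1}(Jx_n-\alpha_nAx_n-\alpha_n\theta_nJx_n)
\end{equation}
for approximating the zero of least norm, and applied it to integral equations.\footnote{The proof in \cite{Bello} uses the inequality $\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\le\|x-y\|^2$. For $p<2$ it fails at $x=(1,t)$, $y=(1,0)$ when $t>0$ is small. Nothing below depends on that proof.} Three observations motivate the present work.

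\begin{itemize}
\item These results concern norms. In a Lebesgue space, however, the unknown is a function, and one would like the computed values $x_n(t)$ to approach $x^*(t)$. Norm convergence gives this only along an unspecified subsequence.
\item The classical pointwise theorems for iterated operators, such as \cite{Ak}, rely on positivity. Without it, even the ergodic averages of a linear contraction of $L_2$ can diverge pointwise \cite{Bu}. Monotonicity is an integrated inequality and gives no relation between $x(t)$ and $(Ax)(t)$.
\item Recursion \eqref{bello} relies on a Tikhonov term, which selects the zero of least norm. We shall see that this selection is itself an obstruction to pointwise convergence.
\end{itemize}

It is therefore natural to ask whether \eqref{zero} can be solved by an explicit iteration that converges \emph{almost everywhere}, without positivity, compactness or uniqueness assumptions. We show that it can.

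Write $[t]_a=\max\{-a,\min\{t,a\}\}$ and $m_n=1+\lfloor\log_2n\rfloor$. Start from any $x_1\in E$, with auxiliary functions $M_1=0$ and $s_1^j=0$ for $j\ge1$. Given $h_n\in E^*$, define pointwise
\begin{equation}\label{alg}
\left\{
\begin{aligned}
s^j_{n+1}&=[\,s^j_n+h_n\,]_{2^{-j}M_n},\qquad 1\le j\le m_n,\\
M_{n+1}&=M_n+\frac1q\sum_{j=1}^{m_n}\frac{|s^j_n+h_n-s^j_{n+1}|}{j^2\,2^j},\\
x_{n+1}&=x_1+M_{n+1}^{\,q-2}\sum_{j=1}^{m_n}\frac{s^j_{n+1}}{j^2}.
\end{aligned}
\right.
\end{equation}
We put $s^j_{n+1}=0$ for $j>m_n$, and $x_{n+1}=x_1$ at points where $M_{n+1}=0$. To solve \eqref{zero}, take $g_n\in Ax_n$ and
\begin{equation}\label{step}
h_n=-\lambda_ng_n,\qquad \lambda_n=\frac{\alpha_n}{\max\{1,\|g_n\|_q\}},
\end{equation}
where the positive numbers $\alpha_n$ satisfy
\begin{equation}\label{par}
\sum_n\alpha_n=\infty,\qquad \sigma:=\Big(\sum_n\alpha_n^{\kappa}\Big)^{1/\kappa}<\infty,\qquad \kappa:=\min\{2,q\}.
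\end{equation}
Thus the ordinary explicit step is added to several accumulators, each truncated at its own level. Whatever is cut off is charged to the increasing function $M_n$.

Let $A$ be everywhere defined and maximal monotone, and suppose that it has a zero. Theorem \ref{main} shows that $\{x_n\}$ converges to a zero in norm and almost everywhere. It also shows that the pointwise $r$-variation of the iterates satisfies
\begin{equation}\label{var}
\big\|V_r(\{x_n\})\big\|_p\le C_{p,r}\big(\dist(x_1,A^{-1}(0))+\sigma^{q-1}\big),\qquad r>2.
\end{equation}
The operator need not be single valued, or bounded on bounded sets. Theorem \ref{sharp} shows that, on $L_p[0,1]$, no deterministic method based on values of $A$ can improve this result by always selecting the zero of least norm, or by reaching $r=2$. In particular, no choice of parameters makes \eqref{bello} converge almost everywhere to the zero of least norm for every Lipschitz monotone map with a zero. To our knowledge, both theorems are new even for $p=2$.

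Several ingredients come from other subjects. The first line of \eqref{alg} is the stop operator of hysteresis theory, and weighted sums of stops form the Prandtl--Ishlinskii model. Lemma \ref{energy} builds on its dissipation inequality \cite{BS}. Estimate \eqref{var} is modelled on L\'epingle's martingale inequality \cite{Le}. Pathwise control of variation through all dyadic scales appears in \cite{Vo}, and thresholds proportional to a running bound appear in \cite{ZK}. The principle that martingale inequalities have deterministic counterparts, which can serve as online algorithms, is developed in \cite{BN,FRS}. Our proofs do not use results from these works.

\section{Preliminaries}

Throughout, $C$ denotes constants depending only on $p$, and $C_{p,r}$ denotes constants depending only on $p$ and $r$. Their values may change from line to line. A map is \emph{demicontinuous} if it sends norm convergent sequences to weakly convergent ones.

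\begin{definition}
For $1\le r<\infty$, the \emph{$r$-variation} of a finite or infinite real sequence $\{a_n\}$ is
\[
V_r(\{a_n\})=\sup_{n_0<n_1<\dots<n_l}\Big(\sum_{i=1}^l|a_{n_i}-a_{n_{i-1}}|^r\Big)^{1/r}.
\]
For a sequence of functions it is computed pointwise.
\end{definition}

The quantity $V_r$ is subadditive and dominates $\sup_n|a_n-a_1|$. A sequence of finite $r$-variation is Cauchy.

\begin{lemma}[Rockafellar \cite{R1}]\label{local}
An everywhere defined monotone operator from a Banach space into its dual is bounded on a neighbourhood of each point.
\end{lemma}

The next two lemmas are needed only in Section 5. In both, $\omega_1,\omega_2,\dots$ are independent symmetric random signs.

\begin{lemma}[Kahane \cite{Ka}]\label{kahane}
There is an absolute constant $c_0>0$ with the following property. If $X=\sum_j\omega_jv_j$ converges almost surely in a finite dimensional space and $N$ is a seminorm on that space, then
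\[
\mathbb P\big(N(X)\ge\tfrac12\mathbb EN(X)\big)\ge c_0 .
\]
\end{lemma}

This is Kahane's moment inequality combined with the Paley--Zygmund inequality.

\begin{lemma}[Qian \cite{Qi}]\label{qian}
As $l\to\infty$, the quantity $l^{-1/2}V_2\big(\{\omega_1+\dots+\omega_k\}_{k=0}^l\big)$ tends to infinity in probability. In particular, its expectation tends to infinity.
\end{lemma}

\section{Main result}

We first study \eqref{alg} at a single point of $\Omega$. In the next three lemmas, $\{h_n\}$ is an arbitrary sequence of real numbers, and
\[
\xi_n=\sum_{k<n}h_k,\qquad w_n=\sum_j\frac{s^j_n}{j^2},\qquad y_n=x_n-x_1=M_n^{q-2}w_n .
\]
Put $\rho^j_n=|s^j_n+h_n-s^j_{n+1}|$ for $j\le m_n$, and $\rho_n^j=0$ otherwise. Note that $j\le m_n$ if and only if $2^{j-1}\le n$, and that
\begin{equation}\label{charge}
\sum_j j^{-2}2^{-j}\rho^j_n=q(M_{n+1}-M_n).
\end{equation}

\begin{lemma}\label{basic}
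The following estimates hold.
\begin{enumerate}
\item[(a)] $|s^j_{n+1}|\le2^{-j}M_n$, $\;0\le M_{n+1}-M_n\le|h_n|$, $\;|w_n|\le M_n$ and $|y_n|\le M_n^{q-1}$.
\item[(b)] If $2^{j-1}\le a<b$, then
\[
|\xi_b-\xi_a|\le2^{1-j}M_b+qj^22^j(M_b-M_a).
\]
In particular, $|\xi_n|\le3qM_n$.
\item[(c)] If $a<b$, then $|s^j_b-s^j_a|\le\max_{a\le c<b}|\xi_b-\xi_c|$ for every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first bound and the monotonicity of $\{M_n\}$ are immediate. They give $|s_n^j|\le2^{-j}M_n$, and hence $\rho^j_n\le|h_n|$. The other bounds follow because $\sum_jj^{-2}2^{-j}\le1$.

(b) For $k\ge a$ we have $j\le m_k$. Therefore
\[
|\xi_b-\xi_a|\le|s^j_b-s^j_a|+\sum_{k=a}^{b-1}\rho^j_k .
\]
Now use (a) and \eqref{charge}. The last assertion is the case $j=a=1$.

(c) By symmetry we may assume that $s^j_b>s^j_a$. Let $c$ be the largest index in $[a,b)$ with $s^j_c\le s^j_a$, and let $c\le k<b$. Then $s^j_{k+1}>s^j_a$. This forces $j\le m_k$, since otherwise both numbers would be zero. Moreover, $s^j_{k+1}>s^j_a\ge-2^{-j}M_k$, so no truncation from below occurs at step $k$. Hence $s^j_{k+1}\le s^j_k+h_k$. Summing over $k$ gives
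\[
s^j_b-s^j_a\le s^j_b-s^j_c\le\xi_b-\xi_c.\qedhere
\]
\end{proof}

The next lemma bounds $M_n$ by an expression whose integral can be controlled by monotonicity.

\begin{lemma}\label{energy}
Let $H_n=(\sum_{k=1}^n|h_k|^\kappa)^{1/\kappa}$. For every $\zeta\in\mathbb R$ and $n\ge1$,
\[
\tfrac14M_{n+1}^q\le\sum_{k=1}^n(y_k-\zeta)h_k+C\big(|\zeta|^p+H_n^q\big).
\]
\end{lemma}

\begin{proof}
Define
\[
Q_k=\tfrac12\sum_jj^{-2}(s^j_k)^2,\qquad \Psi_k=M_k^{q-2}Q_k+\tfrac12M_k^q,
\]
with $\Psi_k=0$ if $M_k=0$. By Lemma \ref{basic}(a), both $Q_k$ and $Q_{k+1}$ are at most $M_k^2/2$. In particular, $\frac12M_k^q\le\Psi_k\le M_k^q$. We claim that
\begin{equation}\label{onestep}
\Psi_{k+1}-\Psi_k\le y_kh_k+Ce_k,\qquad
e_k:=\begin{cases}|h_k|^q,&|h_k|\ge M_k,\\ M_k^{q-2}h_k^2,&|h_k|<M_k.\end{cases}
\end{equation}
Write $M=M_k$, $N=M_{k+1}$ and $h=h_k$. If $|h|\ge M$, then $N\le2|h|$, and
\[
\Psi_{k+1}-\Psi_k-y_kh\le N^q+M^{q-1}|h|\le(2^q+1)|h|^q.
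\]

Suppose now that $|h|<M$. For every $j$,
\[
(s^j_{k+1})^2+2\cdot2^{-j}M\rho^j_k\le(s^j_k+h)^2 .
\]
Indeed, this is clear if $\rho^j_k=0$. If $\rho_k^j>0$, then $|s^j_{k+1}|=2^{-j}M$ and $|s^j_k+h|=2^{-j}M+\rho^j_k$. Multiply by $j^{-2}/2$ and sum over $j$. By \eqref{charge} and $\sum_jj^{-2}<2$,
\begin{equation}\label{Q}
Q_{k+1}-Q_k\le w_kh+h^2-qM(N-M).
\end{equation}
We also have
\begin{equation}\label{weight}
(N^{q-2}-M^{q-2})Q_{k+1}\le\tfrac12(N^q-M^q).
\end{equation}
For $q\le2$ the left side is nonpositive, and for $q>2$ the inequality follows from $Q_{k+1}\le M^2/2$. Combining \eqref{Q} and \eqref{weight}, we obtain
\[
\Psi_{k+1}-\Psi_k\le y_kh+M^{q-2}h^2+\big(N^q-M^q-qM^{q-1}(N-M)\big).
\]
Since $M\le N\le M+|h|\le2M$, Taylor's formula bounds the last bracket by $CM^{q-2}h^2$. This proves \eqref{onestep}.

Summing \eqref{onestep} and using Lemma \ref{basic}(b), we get
\[
\tfrac12M_{n+1}^q\le\sum_{k=1}^n(y_k-\zeta)h_k+3q|\zeta|M_{n+1}+C\sum_{k=1}^ne_k .
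\]
If $q\le2$, then $e_k\le|h_k|^q$, so $\sum_{k\le n} e_k\le H_n^q$. If $q>2$, then $\sum_{k\le n} e_k\le M_{n+1}^{q-2}H_n^2+H_n^q$. In either case Young's inequality bounds the last two terms of the display by $\frac14M_{n+1}^q+C(|\zeta|^p+H_n^q)$.
\end{proof}

In turn, $M_n$ controls all oscillations of the iterates.

\begin{lemma}\label{variation}
If $M_\infty:=\sup_nM_n<\infty$, then $V_r(\{y_n\})\le C_{p,r}M_\infty^{q-1}$ for every $r>2$.
\end{lemma}

\begin{proof}
For $L\in\{2^l:l\in\mathbb Z\}$, let $B_L=\{n:L<M_n\le2L\}$. This is an interval of integers, and it is empty unless $L<M_\infty$. For $a<b$ in $B_L$, put
\[
\delta(a,b)=\max\Big\{\frac{M_b-M_a}{L},\ \frac1{a^2}\Big\}\in(0,1].
\]
Choose $j\ge1$ with $4^{-j}<\delta(a,b)\le4^{1-j}$. Then $a\ge2^{j-1}$, so Lemma \ref{basic}(b) applies. Since $r>2$, it gives
\[
|\xi_b-\xi_a|\le(4+4qj^2)2^{-j}L\le C_{p,r}L\,4^{-j/r}\le C_{p,r}L\,\delta(a,b)^{1/r}.
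\]
We have $\delta(c,b)\le\delta(a,b)$ for $a\le c<b$. Hence Lemma \ref{basic}(c) yields
\[
|w_b-w_a|\le C_{p,r}L\,\delta(a,b)^{1/r}.
\]
Furthermore, $|w_a|\le2L$, $M_b^{q-2}\le CL^{q-2}$, and
\[
|M_b^{q-2}-M_a^{q-2}|\le CL^{q-2}\delta(a,b).
\]
Therefore
\begin{equation}\label{block}
|y_b-y_a|^r\le C_{p,r}L^{(q-1)r}\Big(\frac{M_b-M_a}L+\frac1{a^2}\Big).
\end{equation}

Now take $n_0<\dots<n_l$, and consider the pairs $(a,b)=(n_{i-1},n_i)$ with $b\in B_L$. By \eqref{block}, those with $a\in B_L$ contribute at most $C_{p,r}L^{(q-1)r}$ to $\sum|y_b-y_a|^r$. At most one pair has $a\notin B_L$, and for it $|y_b-y_a|\le2(2L)^{q-1}$. Pairs with $M_b=0$ contribute nothing. Summing the geometric series over $L<M_\infty$ completes the proof.
\end{proof}

We return to functions. The following theorem makes no assumption on how the $g_n$ are produced.

\begin{theorem}\label{bound}
Let $\{\alpha_n\}$ satisfy \eqref{par}. Let $\{x_n\}$ be generated by \eqref{alg} with $h_n=-\lambda_ng_n$, where $g_n\in E^*$, $\lambda_n>0$ and $\lambda_n\|g_n\|_q\le\alpha_n$. Then $x_n\in E$ for all $n$, and for every $z\in E$,
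\begin{equation}\label{key}
\tfrac14\|M_{n+1}\|_q^q+\sum_{k=1}^n\lambda_k\langle x_k-z,g_k\rangle\le C\big(\|z-x_1\|_p^p+\sigma^q\big).
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] If $\sum_n\lambda_n=\infty$, then $\liminf_n\langle x_n-z,g_n\rangle\le0$ for every $z\in E$.
\item[(ii)] If $B:=\sup_n\|M_n\|_q<\infty$, then $\{x_n\}$ converges in norm and almost everywhere, and $\|V_r(\{x_n\})\|_p\le C_{p,r}B^{q-1}$ for $r>2$.
\item[(iii)] If some $z\in E$ satisfies $\langle x_n-z,g_n\rangle\ge0$ for all $n$, then $B^{q-1}\le C(\|z-x_1\|_p+\sigma^{q-1})$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{basic}(a), $M_n\le\sum_{k<n}|h_k|\in L_q$ and $|x_n-x_1|\le M_n^{q-1}\in L_p$. Apply Lemma \ref{energy} at each point $t$ with $\zeta=z(t)-x_1(t)$, and integrate. The triangle inequality in $L_{q/\kappa}$ gives
\[
\int H_n^q\,d\mu\le\Big(\sum_k\|h_k\|_q^\kappa\Big)^{q/\kappa}\le\sigma^q .
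\]
This proves \eqref{key}, from which (i) and (iii) follow at once.

For (ii), monotone convergence gives $\|M_\infty\|_q=B$, so that $\|M_\infty^{q-1}\|_p=B^{q-1}$. Lemma \ref{variation} yields the variation estimate, and hence convergence almost everywhere. Since $|x_n-x_1|\le M_\infty^{q-1}$, dominated convergence gives convergence in norm.
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}\label{main}
Let $E=L_p(\mu)$, $1<p<\infty$. Let $A:E\to2^{E^*}$ be maximal monotone, with $Ax\ne\emptyset$ for every $x$ and $A^{-1}(0)\neq\emptyset$. For arbitrary $x_1\in E$, define $\{x_n\}$ by \eqref{alg}--\eqref{par}, with any choice of $g_n\in Ax_n$. Then $\{x_n\}$ converges in norm and almost everywhere to a zero of $A$, and \eqref{var} holds for every $r>2$.
\end{theorem}

\begin{proof}
If $z\in A^{-1}(0)$, then $\langle x_n-z,g_n\rangle\ge0$ for all $n$. By Theorem \ref{bound}(ii) and (iii), $\{x_n\}$ converges in norm and almost everywhere to some $x^*$. Taking the infimum over $z$ gives \eqref{var}.

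By Lemma \ref{local}, $\{g_n\}$ is bounded, so $\sum\lambda_n=\infty$. Let $y\in E$ and $v\in Ay$. Monotonicity and Theorem \ref{bound}(i) give
\[
\langle x^*-y,v\rangle=\lim_n\langle x_n-y,v\rangle\le\liminf_n\langle x_n-y,g_n\rangle\le0 .
\]
Thus $\langle x^*-y,0-v\rangle\ge0$ on the graph of $A$. By maximality, $0\in Ax^*$.
\end{proof}

For demicontinuous maps, monotonicity is needed only relative to one point.

\begin{corollary}\label{minty}
Let $A:E\to E^*$ be demicontinuous, and suppose that some $z\in E$ satisfies $\langle x-z,Ax\rangle\ge0$ for all $x\in E$. Then \eqref{alg}--\eqref{par} with $g_n=Ax_n$ converges in norm and almost everywhere to a zero of $A$, and $V_r(\{x_n\})\in L_p$ for every $r>2$.
\end{corollary}

\begin{proof}
Theorem \ref{bound}(ii) and (iii) give the variation bound and a limit $x^*$. Then $Ax_n\to Ax^*$ weakly, so $\sum\lambda_n=\infty$. By (i), $\langle x^*-y,Ax^*\rangle\le0$ for all $y$. Hence $Ax^*=0$.
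\end{proof}

\begin{remark}
For $p=2$ the factor $M_{n+1}^{q-2}$ disappears. Every real Hilbert space is an $L_2$ space for a counting measure. So, once an orthonormal basis is fixed, Theorem \ref{main} gives strong convergence for all positive steps in $\ell_2\setminus\ell_1$, with no regularization parameter.
\end{remark}

\begin{remark}
Let $r>2$ and $r\ge p$, and let $R$ be the right side of \eqref{var}. Minkowski's inequality gives $\sum_i\|x_{n_i}-x_{n_{i-1}}\|_p^r\le R^r$ along every subsequence. Hence the iterates make at most $(R/\varepsilon)^r$ successive moves of norm at least $\varepsilon$. No rate for $\|x_n-x^*\|_p$ is claimed.
\end{remark}

\begin{remark}
If a maximal monotone operator is not everywhere defined, Theorem \ref{main} can be applied to its Yosida approximation $(A^{-1}+J^{-1})^{-1}$, which has the same zeros. Each step then requires a resolvent.
\end{remark}

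The choice $\alpha_n=1/n$ satisfies \eqref{par} for every $p$. For a given $p$, one may take $\alpha_n=n^{-a}$ with $1/\kappa<a\le1$.

\section{Applications}

\subsection{Application to Hammerstein integral equations}
The integral equation
\[
u(t)+\int_\Omega k(t,t')f(t',u(t'))\,d\mu(t')=0
\]
has the operator form $u+KFu=0$. As in \cite{CI,Bello}, we treat it as the system $Fu-v=0$, $Kv+u=0$.

\begin{theorem}
Let $F:L_p\to L_q$ and $K:L_q\to L_p$ be monotone and demicontinuous, and suppose that $u+KFu=0$ has a solution. Let $\alpha_n>0$ satisfy $\sum\alpha_n=\infty$ and $\sum\alpha_n^{\min\{p,q\}}<\infty$, and put
\[
\lambda_n=\frac{\alpha_n}{\max\{1,\ \|Fu_n-v_n\|_q,\ \|Kv_n+u_n\|_p\}}.
\]
From any $u_1\in L_p$, generate $\{u_n\}$ by \eqref{alg} with $h_n=-\lambda_n(Fu_n-v_n)$. From any $v_1\in L_q$, generate $\{v_n\}$ by a second copy of \eqref{alg}, with $p$ and $q$ interchanged and $h_n=-\lambda_n(Kv_n+u_n)$. Then $u_n\to u^*$ and $v_n\to Fu^*$ in norm and almost everywhere, where $u^*+KFu^*=0$.
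\end{theorem}

\begin{proof}
Let $\bar u$ be a solution and $\bar v=F\bar u$. Then
\begin{multline*}
\langle u_n-\bar u,Fu_n-v_n\rangle+\langle Kv_n+u_n,v_n-\bar v\rangle\\
=\langle u_n-\bar u,Fu_n-F\bar u\rangle+\langle Kv_n-K\bar v,v_n-\bar v\rangle\ge0 .
\end{multline*}
Add the inequalities \eqref{key} for the two copies, with $z=\bar u$ and $z=\bar v$ respectively. It follows that both satisfy the hypothesis of Theorem \ref{bound}(ii), so they have limits $u^*$ and $v^*$. Demicontinuity gives $\sum\lambda_n=\infty$. Applying Theorem \ref{bound}(i) to each copy, as in Corollary \ref{minty}, we obtain $Fu^*-v^*=0$ and $Kv^*+u^*=0$.
\end{proof}

\subsection{Application to convex optimization problems}

\begin{theorem}
Let $f:E\to\mathbb R$ be continuous and convex, with a minimizer $z$. Then \eqref{alg}--\eqref{par} with $g_n\in\partial f(x_n)$ converges in norm and almost everywhere to a minimizer of $f$, and
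\[
\min_{k\le n}f(x_k)-f(z)\le\frac{C(\|z-x_1\|_p^p+\sigma^q)}{\lambda_1+\dots+\lambda_n}.
\]
\end{theorem}

\begin{proof}
The operator $\partial f$ is everywhere defined and maximal monotone \cite{R2}, so Theorem \ref{main} applies. The estimate follows from \eqref{key} and $f(x_k)-f(z)\le\langle x_k-z,g_k\rangle$.
\end{proof}

\subsection{Application to variational inequality problems}
Let $D\subset E$ be nonempty, closed and convex, and let $T:D\to E^*$. We seek $x\in D$ such that
\begin{equation}\label{vi}
\langle y-x,Tx\rangle\ge0\qquad\text{for all }y\in D.
\end{equation}
The metric projection $P$ onto $D$ is continuous, and $\langle Px-y,J(x-Px)\rangle\ge0$ for $y\in D$. Put $\nu(x)=J(x-Px)/\|x-Px\|_p$ for $x\notin D$, and $\nu(x)=0$ for $x\in D$. We handle the constraint by a distance penalty of the kind used in \cite{CO}.

\begin{theorem}
Let $T$ be monotone and demicontinuous, and suppose that \eqref{vi} has a solution. Then \eqref{alg}--\eqref{par} with
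\[
g_n=TPx_n+(1+\|TPx_n\|_q)\,\nu(x_n)
\]
converges in norm and almost everywhere to a solution of \eqref{vi}.
\end{theorem}

\begin{proof}
For $y\in D$ we have $\langle x_n-y,\nu(x_n)\rangle\ge\|x_n-Px_n\|_p$. Hence
\begin{equation}\label{pen}
\langle x_n-y,g_n\rangle\ge\langle Px_n-y,TPx_n\rangle+\|x_n-Px_n\|_p .
\end{equation}
If $y$ solves \eqref{vi}, the right side is nonnegative by monotonicity. By Theorem \ref{bound}(ii) and (iii), $x_n\to x^*$ in norm and almost everywhere. Then $TPx_n\to TPx^*$ weakly, so $\{g_n\}$ is bounded. Theorem \ref{bound}(i) and \eqref{pen} give
\[
\langle Px^*-y,TPx^*\rangle+\|x^*-Px^*\|_p\le0\qquad\text{for all }y\in D.
\]
The choice $y=Px^*$ shows that $x^*\in D$, and \eqref{vi} follows.
\end{proof}

\subsection{Application to $J$-fixed points}
Following \cite{CI}, call $T:E\to E^*$ \emph{$J$-pseudocontractive} if $J-T$ is monotone, and call $x$ a \emph{$J$-fixed point} of $T$ if $Tx=Jx$.

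\begin{theorem}
Let $T$ be demicontinuous and $J$-pseudocontractive, with a $J$-fixed point. Then \eqref{alg}--\eqref{par} with $g_n=Jx_n-Tx_n$ converges in norm and almost everywhere to a $J$-fixed point of $T$. In particular, this holds for every nonexpansive map $T:L_2\to L_2$ that has a fixed point.
\end{theorem}

\begin{proof}
Since $J$ is continuous, Corollary \ref{minty} applies to $A=J-T$.
\end{proof}

\section{Illustrations of sharpness}

In this section $E=L_p[0,1]$, $1<p<\infty$. Let $\mathcal F$ be the class of convex functions $f:E\to[0,\infty)$ with Lipschitz Fr\'echet derivative. Let $\mathcal G$ consist of the derivatives $A=f'$ of those $f\in\mathcal F$ that vanish somewhere. Each such $A$ is Lipschitz and maximal monotone, and $A^{-1}(0)=\{f=0\}$.

A \emph{deterministic method} is any rule that, for each $n$, specifies a query point $u_n\in E$ and an approximation $x_n\in E$ as functions of $Au_1,\dots,Au_{n-1}$. No continuity or bound on memory is assumed. Methods with several evaluations per step are included, by repeating approximations. We call the method \emph{convergent} if, for every $A\in\mathcal G$, the sequence $\{x_n\}$ converges in measure to a zero of $A$.

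\begin{theorem}\label{sharp}
Consider any convergent deterministic method.
\begin{enumerate}
\item[(a)] Suppose that, for every $A\in\mathcal G$, its limit is the zero of least norm. Then there is $A\in\mathcal G$ for which $\{x_n(t)\}$ diverges for almost every $t$.
\item[(b)] In every case, there is $A\in\mathcal G$ for which $V_2(\{x_n(t)\})=\infty$ for almost every $t$.
\end{enumerate}
\end{theorem}

We reduce the theorem to two examples of nested convex sets. The reduction is a resisting oracle argument in the sense of \cite{NY}. Its first step shrinks the set of zeros without changing answers that have already been given.

\begin{lemma}\label{cut}
Let $Z\subset E$ be nonempty, closed and convex. Then $Z=\{g=0\}$ for some $g\in\mathcal F$. Moreover, let $f\in\mathcal F$ be positive on a finite set $W$, and let $\varepsilon>0$. Then there is $\tilde f\in\mathcal F$ such that
\[
\tilde f\ge f,\qquad \{\tilde f=0\}=\{f=0\}\cap Z,
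\]
and such that $\tilde f-f$ vanishes near $W$ and has an $\varepsilon$-Lipschitz derivative.
\end{lemma}

\begin{proof}
By separability, $Z=\bigcap_{i\ge1}\{\ell_i\le0\}$, where the $\ell_i$ are continuous affine functions with $|\ell_i(0)|+\|\ell_i'\|\le1$. Put $g=\delta\sum_i2^{-i}(\ell_i)_+^2$, with $\delta>0$ so small that $g<f$ on $W$. Then $g\in\mathcal F$ and $\{g=0\}=Z$. For $0<\eta\le1$, define
\[
\psi=\frac{(g-f)_+^2}{2g}\quad(\psi=0\text{ where }g=0),\qquad \tilde f=f+\eta\psi .
\]
The function $(a,b)\mapsto a+\eta(b-a)_+^2/(2b)$, extended by continuity to $[0,\infty)^2$, is convex and nondecreasing in each variable. Hence $\tilde f$ is convex. It has the required zero set and equals $f$ near $W$.

Let $L>0$ be a Lipschitz constant for both $f'$ and $g'$. Since $f,g\ge0$, we have $\|f'\|^2\le2Lf$ and $\|g'\|^2\le2Lg$. On the open set $U=\{f<g\}$, put $\tau=f/g$. There,
\[
\psi'=-(1-\tau)f'+\tfrac12(1-\tau^2)g',\qquad \|\tau'\|\le2\sqrt{2L/g}.
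\]
Consequently $\|\psi'\|\le2\sqrt{2L(g-f)}$ on $U$, and the local Lipschitz constant of $\psi'$ on $U$ is at most
\[
\tfrac32L+(\|f'\|+\|g'\|)\|\tau'\|<10L.
\]
Outside $U$ we have $\psi'=0$. This follows from the chain rule where $g>0$, and from $0\le\psi\le g$ where $g=0$. Thus $\psi'$ is continuous, and by considering segments we see that it is $10L$-Lipschitz on $E$. Take $\eta\le\varepsilon/(10L)$.
\end{proof}

By a \emph{nest} we mean a sequence $S_1\supset S_2\supset\cdots$ of closed convex subsets of $\{x\in E:\int_0^1x=1\}$ with nonempty intersection.

\begin{lemma}\label{force}
For every convergent deterministic method there is a selection rule $z_k=z_k(S_1,\dots,S_k)\in S_k$ with the following property. For every nest there are $A\in\mathcal G$, $c\in[1,2]$ and $n_1<n_2<\cdots$ such that the approximations for $A$ satisfy
\begin{equation}\label{shadow}
\sum_k|x_{n_k}-cz_k|<\infty\qquad\text{almost everywhere}.
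\end{equation}
If the method always converges to the zero of least norm, then $z_k$ is the element of $S_k$ of least norm.
\end{lemma}

\begin{proof}
For a closed interval $I\subset[1,2]$, the set $IS_k=\{cx:c\in I,\ x\in S_k\}$ is closed and convex. We answer the queries in phases. During phase $k$ we maintain a nondegenerate interval $I$ and a function $f\in\mathcal F$ such that:
\begin{itemize}
\item $\{f=0\}=IS_k$;
\item $f>0$ at all points queried so far;
\item all answers given so far are the values of $f'$ at those points.
\end{itemize}
We start with $I=[1,2]$ and the first assertion of Lemma \ref{cut}. Every later modification of $f$ uses that lemma, with $W$ consisting of $0$ and the queries already answered. The $l$-th modification overall uses $\varepsilon=2^{-l}$. All choices are made by fixed rules.

In one \emph{round}, the method names $u_n$ and $x_n$. We replace $I$ by a nondegenerate closed subinterval, at most half as long, that does not contain $\int_0^1u_n$. We modify $f$ so that its zero set is the new $IS_k$. Now $f(u_n)>0$, and we answer $f'(u_n)$.

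The increments of $f$ vanish near $0$, and their derivatives have summable Lipschitz constants. Hence, along any infinite sequence of modifications, the functions and their derivatives converge uniformly on bounded sets. The limit belongs to $\mathcal F$, and its derivative agrees with every answer. Since the functions increase, the zero set of the limit is the intersection of their zero sets.

If the rounds of phase $k$ went on forever, the intervals would shrink to a point $c_k$. We would obtain an operator in $\mathcal G$ with zero set $c_kS_k$. The approximations would therefore converge in measure to $c_kz_k$ for some $z_k\in S_k$. This defines $z_k$ in terms of $S_1,\dots,S_k$, and it proves the last assertion of the lemma.

Write $d(x,y)=\int_0^1\min\{1,|x-y|\}$. We end phase $k$ after its first round $n_k$ for which
\[
d(x_{n_k},c_kz_k)\le2^{-k}\quad\text{and}\quad|I|\,\|z_k\|_1\le2^{-k}.
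\]
We then shrink the zero set to $IS_{k+1}$ and begin the next phase.

After all phases, the intervals have shrunk to a point $c$. The limit function has zero set $c\bigcap_kS_k\ne\emptyset$, so its derivative $A$ belongs to $\mathcal G$. Both $c$ and $c_k$ lie in the last interval of phase $k$. Hence $d(x_{n_k},cz_k)\le2^{1-k}$, which implies \eqref{shadow}.
\end{proof}

\begin{example}[Elements of least norm that diverge almost everywhere]\label{ex1}
We use a multiplicative version of the classical divergent rearrangement of the Haar system (see \cite{KS}).

Say that a dyadic interval of length $2^{1-l}$ has \emph{generation} $l\ge1$. Denote its left and right halves by $I^-$ and $I^+$. The Rademacher function $\omega_l$ equals $\pm1$ on $I^\pm$ for each interval $I$ of generation $l$. \emph{Stage} $i\ge0$ consists of the generations $2^i\le l<2^{i+1}$. Fix $C_0>0$ such that
\[
\tfrac12\big((1-\gamma)^p+(1+\gamma)^p\big)\le e^{C_0\gamma^2}\qquad(0\le\gamma\le\tfrac12),
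\]
and put $\eta=\min\{\frac12,\frac{p-1}{4C_0}\}$ and $\gamma_i=\eta2^{-i}$.

List the dyadic intervals as $I_1,I_2,\dots$, stage by stage, and within each stage in increasing order of their midpoints. Write $x_I$ for the mean of $x$ over $I$. Let $S_k$ be the set of $x\in E$ with $\int_0^1x=1$ and
\begin{equation}\label{constraint}
x_{I^\pm}=(1\pm\gamma_i)x_I\qquad\text{for each }I\in\{I_1,\dots,I_k\},
\end{equation}
where $i$ is the stage of $I$. The products
\[
R_i=\prod_{m<i}\ \prod_{2^m\le l<2^{m+1}}(1+\gamma_m\omega_l)
\]
form a martingale with $\|R_i\|_p^p\le e^{2C_0\eta^2}$. They converge in $L_p$ and almost everywhere to a function $R\in\bigcap_kS_k$, so $\{S_k\}$ is a nest. Since $\sum_m2^m\gamma_m^2<\infty$, the corresponding Rademacher series converges almost everywhere, and hence $R>0$ almost everywhere.

We compute the element $z_k\in S_k$ of least norm. Suppose that the list $I_1,\dots,I_k$ contains all intervals of stages below $i$ and none of stages above $i$. For a dyadic interval $I$, let $P_I$ be the least possible mean of $|x|^p$ over $I$, subject to $x_I=1$ and to the constraints \eqref{constraint} for the listed intervals contained in $I$. By homogeneity,
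\[
P_I=\tfrac12\big((1-\tau_I)^pP_{I^-}+(1+\tau_I)^pP_{I^+}\big).
\]
If $I$ is listed, $\tau_I$ is the value prescribed in \eqref{constraint}. Otherwise $\tau_I\in(-1,1)$ is the minimizing value, determined by
\begin{equation}\label{split}
\Big(\frac{1+\tau_I}{1-\tau_I}\Big)^{p-1}=\frac{P_{I^-}}{P_{I^+}}.
\end{equation}
Thus $z_k(t)$ is the product, over the dyadic intervals $I\ni t$, of the factors $1\pm\tau_I$, with the sign chosen so that $t\in I^\pm$.

Intervals of stages above $i$ have $P_I=1$ and $\tau_I=0$. Those of stages below $i$ contribute the factor $R_i(t)$. If $I$ has stage $i$, then
\[
1\le P_I\le e^{C_02^i\gamma_i^2}=e^{C_0\eta\gamma_i}.
\]
The lower bound is Jensen's inequality, and the upper bound is obtained by imposing all constraints of stage $i$. For an unlisted $I$ of stage $i$, it follows from \eqref{split} that
\[
|\tau_I|\le\frac12\Big|\log\frac{1+\tau_I}{1-\tau_I}\Big|\le\frac{C_0\eta\gamma_i}{2(p-1)}\le\frac{\gamma_i}8 .
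\]

When no interval of stage $i$ has been listed, $z_k=R_i$. So a subsequence of $\{z_k\}$ tends to $R$ almost everywhere.

Next fix a point $t$ that is not a dyadic rational. Choose $k=k(i,t)$ so that the listed intervals of stage $i$ are exactly those with midpoint less than $t$. An interval $I\ni t$ of stage $i$ is then listed precisely when $t\in I^+$. Let $\nu_i(t)$ be the number of such intervals. We obtain
\[
z_{k(i,t)}(t)\ge R_i(t)\,(1+\gamma_i)^{\nu_i(t)}\,(1-\gamma_i/8)^{2^i}.
\]
By the strong law of large numbers, $2^{-i}\nu_i(t)\to\frac12$ almost everywhere. Hence, almost everywhere,
\[
\limsup_kz_k\ge e^{3\eta/8}R>R\ge\liminf_kz_k .
\]
\end{example}

\begin{example}[A nest that forces infinite $2$-variation]\label{ex2}
Let $z_k=z_k(S_1,\dots,S_k)\in S_k$ be any selection rule. By Lemma \ref{qian}, choose integers $l_i$, $i\ge1$, such that
\[
2^{-i}l_i^{-1/2}\,\mathbb E\,V_2\big(\{\omega_1+\dots+\omega_k\}_{k=0}^{l_i}\big)\ge i .
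\]
Put $N_1=1$ and $N_{i+1}=N_i+l_i$. Call $\{j:N_i<j\le N_{i+1}\}$ the $i$-th \emph{block}. Let $a_1=1$, and let $a_j=2^{-i}l_i^{-1/2}$ on the $i$-th block, so that $\sum a_j^2<\infty$. For signs $\varepsilon_1=1,\varepsilon_2,\dots$, to be chosen below, define
\[
S_k=\Big\{1+\sum_ja_j\tau_j\omega_j:\ \tau_j=\varepsilon_j\text{ for }j\le k,\ \ |\tau_j|\le1\text{ for }j>k\Big\}.
\]
By Khintchine's inequality these sets are compact in $E$, and they form a nest. Write $z_k=1+\sum_ja_j\tau_{kj}\omega_j$. The coefficients $\tau_{kj}$ depend only on $\varepsilon_1,\dots,\varepsilon_k$. Put
\[
W_i=V_2\big(\{z_k\}_{k=N_i}^{N_{i+1}}\big).
\]

Suppose that the signs up to $N_i$ have been fixed. Choose those of the $i$-th block uniformly at random, independently of $t\in[0,1]$, and put $\beta_j=\varepsilon_j\omega_j(t)$ on this block. The new signs, the variables $\beta_j$, and the $\omega_j$ outside the block are all independent.

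Condition on $\beta=\{\beta_j\}$, and let $N_i\le k\le N_{i+1}$. The terms of $z_k$ with $j$ outside the block have mean zero. So do the terms $a_j\tau_{kj}\varepsilon_j\beta_j$ with $j>k$ inside the block, because $\tau_{kj}$ does not depend on $\varepsilon_j$. Therefore
\[
\mathbb E(z_k\mid\beta)=1+2^{-i}l_i^{-1/2}\sum_{N_i<j\le k}\beta_j .
\]
Jensen's inequality gives $\mathbb EW_i\ge i$. We may thus fix the signs of the $i$-th block so that $\int_0^1W_i\,dt\ge i$. Later signs do not affect $W_i$.

Once all signs are fixed, Lemma \ref{kahane} shows that $W_i\ge i/2$ on a set of measure at least $c_0$, for every $i$. Hence $V_2(\{z_k\})=\infty$ on a set of positive measure. For each $j$, the sequence $\{\tau_{kj}\}_k$ is eventually constant, so deleting finitely many terms from the Rademacher series does not affect whether $V_2(\{z_k\})$ is finite. By Kolmogorov's zero--one law, $V_2(\{z_k\})=\infty$ almost everywhere.
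\end{example}

\begin{proof}[Proof of Theorem \ref{sharp}]
For (a), apply Lemma \ref{force} to the nest of Example \ref{ex1}. By \eqref{shadow}, the subsequence $\{x_{n_k}\}$ diverges almost everywhere.

For (b), apply Example \ref{ex2} to the selection rule of Lemma \ref{force}. For the resulting operator, \eqref{shadow} gives
\[
V_2(\{x_n\})\ge c\,V_2(\{z_k\})-2\sum_k|x_{n_k}-cz_k|=\infty\qquad\text{almost everywhere}.\qedhere
\]
\end{proof}

\end{document}
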